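# Limits of the Character-Sum Non-Malleable Extractor over Extension Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

Dodis, Li, Wooley and Zuckerman proved that the Chor–Goldreich extractor $\log_g(x+y)\bmod M$ over $\mathbb F_q$ is non-malleable at entropy rates above one half. Their error, output length and seed requirement are far from those of an optimal extractor. We show that over suitable extension fields, each of these losses occurs in the extractor itself.

When $q$ is a square, their character sum estimate is attained up to a factor of 8. For fixed $M\ge3$ dividing $\sqrt q-1$, the error is $\Theta(q^{-1/4})$ even on sources that lack just one bit of entropy. For $M$ dividing $\sqrt q-1$, the extractor fails on $k$-bit entropy once it outputs $\max(k-n/2,\,n/4)+4$ bits, where $n=\log q$. For $k\ge 3n/4$, this is essentially twice their output length.

For weak seeds, we take $q=2^{rm}$ and $M=2^m-1$. At source rate $1-\eta$, seed entropy $(4+o(1))\eta m$ is sufficient, and for infinitely many $m$ it is necessary. Here the $o(1)$ refers to $\eta\to0$ and $r\to\infty$.

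None of our lower bounds applies to prime fields.

## 1 Introduction

Dodis and Wichs [DW09] introduced non-malleable extractors for privacy amplification over a channel that an adversary controls. The output of such an extractor must look uniform to someone who knows the seed and has also seen the output on a different seed of her choice.

**Notation.** Throughout, $q$ is a prime power and $M\ge2$ divides $q-1$. We put $n=\log q$ and $m=\lceil\log M\rceil$, with logarithms to base 2. A source has min-entropy at least $k$ if none of its values has probability above $2^{-k}$. We write $\Delta$ for statistical distance, and $U$ for an independent uniform element of $\mathbb Z_M$.

**Definition 1.1.** Let $E:\mathbb F_q^2\to\mathbb Z_M$. Let $X,Y$ be independent random elements of $\mathbb F_q$, and let $\mathcal A:\mathbb F_q\to\mathbb F_q$ have no fixed point. Put $W=E(X,Y)$ and $W'=E(X,\mathcal A(Y))$. The *error* of $E$ on $(X,Y,\mathcal A)$ is
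$$\Delta\big((W,W',Y),\,(U,W',Y)\big).$$

The first explicit non-malleable extractor is due to Dodis, Li, Wooley and Zuckerman [DLWZ], who analyzed a function of Chor and Goldreich [CG88]. Fix a generator $g$ of $\mathbb F_q^\times$. Put $L(z)=\log_g z\bmod M$ for $z\neq0$, and $L(0)=0$. (The choice of $L(0)$ does not affect our results.) The extractor is
$$\mathsf{CG}(x,y)=L(x+y).$$
Let $\varepsilon(k,k')$ be its largest error over all $\mathcal A$, all sources $X$ of min-entropy at least $k$, and all seeds $Y$ of min-entropy at least $k'$. For uniform seeds we write $\varepsilon(k)=\varepsilon(k,n)$.

The analysis rests on the following estimate [DLWZ, Theorem 5.2]. For multiplicative characters $\chi,\chi'$ with $\chi$ nontrivial, any $\mathcal S\subseteq\mathbb F_q$, and any $\mathcal A$ without fixed points,
$$\Theta:=\sum_{y\in\mathbb F_q}\Big|\sum_{s\in\mathcal S}\chi(s+y)\chi'(s+\mathcal A(y))\Big|\le 11^{1/4}q^{5/4}|\mathcal S|^{1/2}.\tag{1}$$
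This gives [DLWZ, Theorem 4.1]
$$\varepsilon(k)\le 2Mq^{1/4}2^{-k/2}.\tag{2}$$
(They take $M$ to be a power of two, but the proof needs only $M\mid q-1$.) At entropy $k=(1/2+\alpha)n$, the bound allows error about $2^{-\alpha n/2}$, or output length about $\alpha n/2$. They also obtain error $\varepsilon$ from weak seeds with $k'\ge(7/\alpha)(m+\log(1/\varepsilon))+8\log n$.

The non-explicit extractors of [DW09] do much better. They can achieve error $2^{-k/3+O(\log n)}$, or output $k/2-O(\log n)$ bits from a seed of $O(\log n)$ uniform bits. It is natural to suspect that (1) is wasteful. For dense $\mathcal S$, square-root cancellation in the inner sums would give about $q^{3/2}$, whereas (1) gives $q^{7/4}$. Our first result shows that $q^{7/4}$ is attained.

**Theorem 1.2.** *Let $q=P^2$. Let $\chi,\chi'$ have orders dividing $P-1$, and suppose that $\chi$, $\chi'$ and $\chi\chi'$ are nontrivial. Then there are $\mathcal S$ and $\mathcal A$ for which*
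$$\Theta\ge\tfrac14(1-1/q)\,q^{7/4}.$$
*In particular, (1) is attained up to a factor of 8.*

It follows that no bound $Cq^a|\mathcal S|^b$ valid over all fields has a better exponent than (1) anywhere in the range $\sqrt q\le|\mathcal S|\le q$ (Corollary 5.3). For the extractor we obtain the following.

**Theorem 1.3.** *Let $q=P^2$.*

*(a) If $P\ge7$ and $M\ge3$ divides $P-1$, then $\varepsilon(n-1)\ge q^{-1/4}/8$.*

*(b) For every $M$ we have $\varepsilon(n/2)\ge(1-1/P)(1-1/M)$. Moreover $\varepsilon(k)\ge 2^{n/2-k}/16$ for $n/2\le k\le n-1$.*

For fixed $M$, part (a) matches (2) up to a constant. For example, the two-bit extractor over $\mathbb F_{81^j}$ has $\varepsilon(n-1)=\Theta(q^{-1/4})$. Part (b) is the easy part. The authors of [DLWZ] left open whether their extractor works at lower entropy, and (b) shows that it does not when $q$ is a square.

Next we bound the output length.

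**Theorem 1.4.** *Let $q=P^2$ and $M\mid P-1$. If $m\ge\max(k-n/2,\,n/4)+4$, then $\varepsilon(k)\ge1/2$.*

At rate $1/2+\alpha$, the output length $\alpha n/2$ therefore cannot be raised beyond $\max(\alpha,1/4)\,n$ over all fields (Corollary 4.2). For every $0<\alpha<1/2$, this is less than the $k/2$ achieved in [DW09].

Finally we turn to weak seeds. Here we improve the upper bound and give a lower bound that matches it at high rates.

**Theorem 1.5.** *Fix $0<\eta<1/2$ and an integer $r>4/(1-2\eta)$. Let $q=2^{rm}$, $M=2^m-1$ and $k=(1-\eta)n$.*

*(a) If $\kappa\le \dfrac{4\eta}{1+4\eta+1/r}$, then $\varepsilon(k,\kappa m)\ge1/3$ for infinitely many $m$.*

*(b) If $\kappa>\dfrac{4\eta}{1-2\eta-4/r}$ is a constant, then $\varepsilon(k,\kappa m)\le2^{-\Omega(m)}$.*

Thus the dependence of the seed entropy on $m$ in [DLWZ] cannot be removed. Their coefficient $7/\alpha\ge14$ can be replaced by $(4+o(1))\eta$ as $\eta\to0$ and $r\to\infty$, and the constant 4 is optimal. Part (b) comes from a bound valid over every field (Theorem 6.1).

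**What is not proved.** The bounds (1) and (2) hold over every finite field, and our examples limit improvements of that generality. They say nothing about prime $q$, which [DLWZ] use for their efficient many-bit extractor. Theorem 1.3(a) does not cover one-bit output. Theorem 1.4 leaves a gap of a factor 2 for $\alpha\ge1/4$, and a larger gap for smaller $\alpha$.

**Related work.** Li constructed non-malleable extractors below rate $1/2$ [Li12], and later for asymptotically optimal entropy [Li23]. These are different functions from $\mathsf{CG}$. Radhakrishnan and Ta-Shma [RT00] and Gur and Shinkar [GS18] proved lower bounds that apply to all non-malleable extractors. Such bounds cannot detect the losses above. We know of no earlier lower bounds on the non-malleability error of $\mathsf{CG}$ in particular. Over prime fields, Cochrane [Coc26] recently passed the square-root barrier for the related Paley clique problem.

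Several ingredients are borrowed. Subfields are the classical obstruction in Paley graphs of square order [Blo84], and Theorem 1.3(b) is an instance of this. The geometry behind Theorems 1.2 and 1.4 is that of the finite upper half plane [Ter99]. The use of BCH codes in Theorem 1.5(a) follows the list-recovery lower bound of Guruswami and Rudra [GR06]. Theorem 6.1 refines the moment method of [Kar91, Raz05, CRS14, DLWZ].

**Organization.** Section 2 describes the attacks informally, and Section 3 collects standard facts. Section 4 treats uniform seeds, using a character sum that is evaluated in Section 5. Section 6 treats weak seeds.

## 2 Overview of the Attacks

View $\mathbb F_{P^2}$ as a plane over $\mathbb F_P$, with conjugation $\bar x=x^P$ and squared length $N(x)=x\bar x$. When $M$ divides $P-1$, the output on seed $y$ depends only on $N(x+y)$. The adversary reflects the seed in the real axis, replacing $y$ by $\bar y$. If $x$ lies on the axis, the output does not change. This breaks a source of rate exactly $1/2$.

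The less obvious fact is that reflection also harms sources that avoid the axis. The two squared lengths satisfy
$$N(x+\bar y)=N(x+y)+c_y\operatorname{Im}x,$$
where $c_y$ depends only on the seed. The function $\operatorname{Im}x$ is the same for every seed, so one source can control it for all seeds at once.

Suppose that $\operatorname{Im}x$ is always an $M$th power. Dividing by it changes neither output, so the two outputs are determined by a pair $(w-c_y,w)$ with $w\in\mathbb F_P$. A source with nearly $q/M$ points thus produces at most $\sqrt q$ output pairs. This proves Theorem 1.4. In Fourier terms, a sum over the plane collapses to $P+1$ copies of one Jacobi sum, of total size about $q^{3/4}$. This proves Theorem 1.2.

For weak seeds, let $q=Q^r$ and draw $y$ from a subfield of $\mathbb F_Q$. The norm of $x+y$ is then a polynomial of degree $r$ in $y$, so the extractor behaves like a Reed–Solomon code. In characteristic two, adding the values at $y$ and $y+1$ halves the number of coefficients. Taking a trace halves it again. Only about $r/4$ coefficients remain for the source to fix, which explains the constant 4.

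## 3 Preliminaries

### 3.1 Two tests

The error in Definition 1.1 equals $\mathrm E_Y[\Delta_Y]$, where $\Delta_y$ is the distance between $(W,W')$ and $(U,W')$ given $Y=y$. Put $\zeta=e^{2\pi i/M}$.

**Lemma 3.1.** *Condition on $Y=y$.*

*(i) If each value of $W'$ occurs together with at most $s$ values of $W$, then $\Delta_y\ge1-s/M$.*

*(ii) If $a\not\equiv0\pmod M$, then $\Delta_y\ge\frac12|\mathrm E\,\zeta^{aW+bW'}|$ for every $b$.*

*Proof.* For (i), the pair $(U,W')$ lies in the support of $(W,W')$ with probability at most $s/M$. For (ii), the function $\zeta^{aw+bw'}$ has modulus one, and it has mean zero under $(U,W')$. ∎

### 3.2 Norms and characters

Let $\mathbb F_Q$ be a subfield of $\mathbb F_q$, with norm $N(z)=z^{(q-1)/(Q-1)}$. Then $N(g)$ generates $\mathbb F_Q^\times$. If $M\mid Q-1$, define $\ell(w)=\log_{N(g)}w\bmod M$ on $\mathbb F_Q^\times$, and $\ell(0)=0$. Then
$$\mathsf{CG}(x,y)=\ell(N(x+y)).\tag{3}$$
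Similarly, the characters of $\mathbb F_q^\times$ of order dividing $Q-1$ are exactly the functions $\psi\circ N$, where $\psi$ is a character of $\mathbb F_Q^\times$. We extend characters by the value $0$ at $0$.

**Lemma 3.2** (Jacobi sums; [LN97, Chapter 5]). *If $\psi_1$, $\psi_2$ and $\psi_1\psi_2$ are nontrivial characters of $\mathbb F_P^\times$, then $\big|\sum_{t\in\mathbb F_P}\psi_1(t)\psi_2(1-t)\big|=\sqrt P$.*

**Lemma 3.3** (Weil; [Sch76, Theorem 2C′]). *Let $\chi$ have order $M>1$. If a monic $f\in\mathbb F_q[Z]$ has $s$ distinct roots and is not an $M$th power, then $\big|\sum_x\chi(f(x))\big|\le(s-1)\sqrt q$.*

### 3.3 Divisors of $P-1$

By the *prime conjecture* we mean [DLWZ, Conjecture 3.7]: the least prime congruent to $1$ modulo $2^j$ is at most $2^jj^{O(1)}$. We use it only to find examples in which $M$ is a power of two.

**Lemma 3.4.** *Let $0<\theta_1<\theta_2<1$. For infinitely many powers $P$ of 3, some divisor $M$ of $P-1$ satisfies $P^{\theta_1}<M<P^{\theta_2}$. Under the prime conjecture, the same holds for infinitely many primes $P$, with $M$ a power of two.*

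*Proof.* Choose $j$ with $\varphi(j)/j<\theta_2-\theta_1$, where $\varphi$ is Euler's function. Let $P=u^j$, where $u$ is a large power of 3. Then $P-1$ is the product of the cyclotomic values $\Phi_d(u)=P^{\varphi(d)/j+o(1)}$ over $d\mid j$. The exponents $\varphi(d)/j$ sum to 1, and each is less than $\theta_2-\theta_1$. So some partial product lies in the required range.

For the second claim, let $P$ be the least prime congruent to $1$ modulo $2^j$. Then $\log P=(1+o(1))j$, and we may take $M=2^{\lfloor(\theta_1+\theta_2)j/2\rfloor}$. ∎

## 4 Attacks with Uniform Seeds

In this section and the next, $q=P^2$, $\bar x=x^P$ and $N(x)=x\bar x$. Fix $\omega\ne0$ with $\bar\omega=-\omega$; in characteristic two, take $\omega=1$. Define
$$\operatorname{Im}x=(x-\bar x)/\omega,\qquad c_y=\omega^2\operatorname{Im}y.$$
The map $\operatorname{Im}$ is $\mathbb F_P$-linear onto $\mathbb F_P$, with kernel $\mathbb F_P$. Hence $c_y\in\mathbb F_P^\times$ whenever $y\notin\mathbb F_P$. Expanding the norms gives
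$$N(x+\bar y)-N(x+y)=(x-\bar x)(y-\bar y)=c_y\operatorname{Im}x.\tag{4}$$
We always use the adversary with $\mathcal A(y)=\bar y$ for $y\notin\mathbb F_P$ and $\mathcal A(y)=y+1$ for $y\in\mathbb F_P$. It has no fixed point.

### 4.1 The error

*Proof of Theorem 1.3.* (a) Let $\chi=\chi'$ be the character $z\mapsto\zeta^{L(z)}$. It has order $M\ge3$, so the hypotheses of Theorem 1.2 hold. Lemma 5.2 below provides $v:\mathbb F_q\to[0,1]$ with $\sum_xv(x)=q/2$ and
$$\sum_{y}\Big|\sum_xv(x)\chi(x+y)\chi(x+\mathcal A(y))\Big|\ge\tfrac14(1-1/q)q^{7/4}.$$
Let $\Pr[X=x]=2v(x)/q$. This source has min-entropy at least $n-1$.

Given $Y=y$, we have $\zeta^{W+W'}=\chi(X+y)\chi(X+\mathcal A(y))$ unless $X\in\{-y,-\mathcal A(y)\}$. That event has probability at most $4/q$. By Lemma 3.1(ii), the error is at least
$$\frac12\Big(\frac2{q^2}\cdot\frac14\Big(1-\frac1q\Big)q^{7/4}-\frac4q\Big)=\Big(\frac14-\frac1{4q}-\frac2{q^{3/4}}\Big)q^{-1/4}.$$
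For $q\ge49$ this is at least $q^{-1/4}/8$.

(b) If $x\in\mathbb F_P$ and $y\notin\mathbb F_P$, then $x+y=(x+\bar y)^P\ne0$, so $W=PW'$. For any source $X$ put
$$\delta(X)=\Pr[Y\notin\mathbb F_P,\ W=PW']-\Pr[Y\notin\mathbb F_P,\ U=PW'].$$
This is an affine function of the distribution of $X$, and $|\delta(X)|$ is at most the error. If $X_0$ is uniform on $\mathbb F_P$, then $\delta(X_0)=(1-1/P)(1-1/M)\ge1/4$. This proves the first claim.

Now let $X_1$ be uniform on $\mathbb F_q$, and let $\theta=P2^{-k-1}\le1/2$. Let $X$ be the mixture of $X_0$ and $X_1$ with weights $\theta$ and $1-\theta$. Its probabilities are at most $\theta/P+1/q\le2^{-k}$. Both $X$ and $X_1$ therefore have min-entropy at least $k$, and
$$\theta/4\le\theta\,\delta(X_0)=\delta(X)-(1-\theta)\delta(X_1)\le2\varepsilon(k).$$
Hence $\varepsilon(k)\ge\theta/8=2^{n/2-k}/16$. ∎

### 4.2 The output length

Assume for the rest of this section that $M\mid P-1$. Let $H$ be the subgroup of $M$th powers in $\mathbb F_P^\times$, and let $h=|H|=(P-1)/M$.

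**Lemma 4.1.** *Let $V$ be a union of $J\ge1$ cosets of $H$. Let $X$ be uniform on $\{x:\operatorname{Im}x\in V\}$, a set of size $PJh$. Then $\Delta_y\ge1-J(h+1)/M$ for every $y\notin\mathbb F_P$.*

*Proof.* Let $v_1,\dots,v_J$ represent the cosets. For $x$ in the support, write $\operatorname{Im}x=v_i\lambda$ with $\lambda\in H$, and put $w=N(x+\bar y)/\lambda$. Since $\ell$ is invariant under multiplication by $H$, equations (3) and (4) give
$$W'=\ell(w),\qquad W=\ell(w-c_yv_i).$$
Given $W'$, there are at most $h+1$ choices for $w$, counting $w=0$. There are $J$ choices for $i$. Now apply Lemma 3.1(i). ∎

*Proof of Theorem 1.4.* The hypothesis gives $M>8\max(2^k/P,\sqrt P)$. Since $M<P$, it also gives $P>64$. Let $J=\lceil2^k/(Ph)\rceil$. Then
$$J(h+1)\le2Jh\le2\cdot2^k/P+2h\le M/4+M/32<M/3.$$
In particular $J\le M$, so Lemma 4.1 applies. Its source has at least $2^k$ points, and the error is at least $(1-1/P)\cdot\frac23>\frac12$. ∎

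**Corollary 4.2.** *Let $0<\alpha<1/2$ and $\beta>\max(\alpha,1/4)$. There are infinitely many pairs $(q,M)$, with $q$ a power of 3, for which $m\le\beta n$ and $\varepsilon((1/2+\alpha)n)\ge1/2$. Under the prime conjecture, there are also infinitely many with $q$ the square of a prime and $M$ a power of two.*

*Proof.* Apply Lemma 3.4 with $2\max(\alpha,1/4)<\theta_1<\theta_2<\min(2\beta,1)$, and then Theorem 1.4. ∎

### 4.3 A limit of the method

The proof of (2) applies to more than one extractor. For any $\theta:\mathbb F_q\to\mathbb Z_M$, put $\mathsf{CG}_\theta(x,y)=\mathsf{CG}(x,y)+\theta(x)$. This multiplies the summand in (1) by a root of unity depending only on $s$. In the proof of (1), the second application of Cauchy's inequality discards such factors. So (2) holds for every $\mathsf{CG}_\theta$.

At $k=n$, it gives small error when $M=o(q^{1/4})$. For this larger family, the threshold $q^{1/4}$ is correct up to a constant.

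**Proposition 4.3.** *Let $\theta(x)=-\ell(\operatorname{Im}x)$. With uniform source and seed, $\mathsf{CG}_\theta$ has error at least $1-P/M^2-3/P$.*

*Proof.* Fix $y\notin\mathbb F_P$. For $x\notin\mathbb F_P\cup\{-y,-\bar y\}$, put $w=N(x+\bar y)/\operatorname{Im}x$. By (4), the two outputs are $(\ell(w-c_y),\ell(w))$. The set of such pairs with $w\neq0$ therefore has probability at least $1-(P+2)/q$ under $(W,W')$. It has probability at most $h/M\le P/M^2$ under $(U,W')$. Averaging over $y$ costs at most a further $1/P$. ∎

For example, take $q=u^4$ with $u$ an odd prime power, and $M=2(u+1)$. The error is then at least $3/4-3/P$.

## 5 The Character Sum

Let $\chi=\psi\circ N$ and $\chi'=\psi'\circ N$ be as in Theorem 1.2, and put $\xi=\psi\psi'$. All three of $\psi,\psi',\xi$ are nontrivial. Define
$$f(x)=\bar\xi(\operatorname{Im}x),\qquad u_y(x)=\chi(x+y)\chi'(x+\mathcal A(y)),$$
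where $\bar\xi$ is the inverse character. We show that the single function $f$ correlates with almost all of the $u_y$.

**Lemma 5.1.** *For every $y\notin\mathbb F_P$, we have $\big|\sum_xf(x)u_y(x)\big|=(P+1)\sqrt P$.*

*Proof.* The term $x=-\bar y$ vanishes. For the other $x$, put
$$z=N(x+\bar y)\ne0,\qquad t=N\Big(\frac{x+y}{x+\bar y}\Big).$$
Then $N(x+y)=tz$, and (4) gives $c_y\operatorname{Im}x=(1-t)z$. Hence
$$f(x)u_y(x)=\xi(c_y)\,\bar\xi(1-t)\,\bar\xi(z)\cdot\psi(t)\,\psi(z)\,\psi'(z)=\xi(c_y)\,\psi(t)\,\bar\xi(1-t).$$
The right side does not involve $z$, and it vanishes for $t\in\{0,1\}$.

The map $x\mapsto(x+y)/(x+\bar y)$ is a bijection from $\mathbb F_q\setminus\{-\bar y\}$ to $\mathbb F_q\setminus\{1\}$. Each nonzero element of $\mathbb F_P$ is the norm of $P+1$ elements. So each $t\notin\{0,1\}$ arises from exactly $P+1$ values of $x$, and
$$\sum_xf(x)u_y(x)=\xi(c_y)(P+1)\sum_{t\in\mathbb F_P}\psi(t)\bar\xi(1-t).$$
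The characters $\psi$, $\bar\xi$ and $\psi\bar\xi=\overline{\psi'}$ are nontrivial, so Lemma 3.2 completes the proof. ∎

We now replace $f$ by a nonnegative weight.

**Lemma 5.2.** *There is $v:\mathbb F_q\to[0,1]$ with $\sum_xv(x)=q/2$ and*
$$\sum_y\Big|\sum_xv(x)u_y(x)\Big|\ge\tfrac14(1-1/q)q^{7/4}.$$

*Proof.* For $j=0,1,2,3$, let $v_j=\frac12(1+\operatorname{Re}(i^{-j}f))$. These functions take values in $[0,1]$. Since $\xi$ is nontrivial, $\sum_xf(x)=0$, so each $v_j$ has sum $q/2$. Moreover $\sum_ji^jv_j=f$. By Lemma 5.1 and the triangle inequality,
$$\sum_{j=0}^3\sum_y\Big|\sum_xv_j(x)u_y(x)\Big|\ge(q-P)(P+1)\sqrt P=(1-1/q)q^{7/4}.$$
One of the four functions $v_j$ is therefore as required. ∎

*Proof of Theorem 1.2.* The sum in Lemma 5.2 is a convex function of $v\in[0,1]^{\mathbb F_q}$. Its maximum is attained at the indicator of a set $\mathcal S$, which gives the lower bound.

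The hypotheses force $P\ge4$, so the lower bound is at least $\frac{15}{64}q^{7/4}$. The right side of (1) is at most $11^{1/4}q^{7/4}$, and $11^{1/4}<15/8$. ∎

**Corollary 5.3.** *Suppose that $\Theta\le Cq^a|\mathcal S|^b$ holds under the hypotheses of (1) over all finite fields. Then $a+\sigma b\ge5/4+\sigma/2$ for every $\sigma\in[1/2,1]$.*

*Proof.* By (1), the set in Theorem 1.2 has size at least $q/64$. Letting $q\to\infty$ gives $a+b\ge7/4$.

Next take $\mathcal S=\mathbb F_P$, $\chi=\psi\circ N$ nontrivial, and $\chi'=\bar\chi$. By (4), every summand with $y\notin\mathbb F_P$ equals 1. Thus $\Theta\ge(q-P)P$, and $a+b/2\ge3/2$. The claim is a convex combination of these two inequalities. ∎

## 6 Weak Seeds

### 6.1 An upper bound

In [DLWZ], each pair of characters is estimated separately, and the result is multiplied by $M$. We instead take moments of the whole distinguisher. The factor $M$ then appears only in the term that comes from Weil's bound.

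**Theorem 6.1.** *For every $q$, every $M\mid q-1$ and every even $t\ge2$,*
$$\varepsilon(k,k')\le2t\cdot2^{(n-k)/t-k'/2}+2M\cdot2^{-(k-n/2)/t}+2^{1-k}.$$

*Proof.* Fix $X,Y,\mathcal A$. For each $y$, choose a set $D_y\subseteq\mathbb Z_M^2$ with $\Delta_y=\Pr[(W,W')\in D_y]-\Pr[(U,W')\in D_y]$, where the probabilities are conditioned on $Y=y$. Put
$$F_y(w,w')=\mathbf 1_{D_y}(w,w')-\frac1M\sum_{u\in\mathbb Z_M}\mathbf 1_{D_y}(u,w').$$
Then $|F_y|\le1$, and the error equals $\mathrm E\,F_Y(W,W')$. Since $\sum_wF_y(w,w')=0$, we can write
$$F_y(w,w')=\sum_{a=1}^{M-1}\sum_{b=1}^M\widehat F_y(a,b)\,\zeta^{aw+bw'}.$$
By Parseval and Cauchy–Schwarz, $\sum_{a,b}|\widehat F_y(a,b)|\le M$.

Let $\chi$ be the character $z\mapsto\zeta^{L(z)}$, which has order $M$. Define
$$\phi_y(x)=\sum_{a,b}\widehat F_y(a,b)\,\chi\big((x+y)^a(x+\mathcal A(y))^b\big),\qquad G(x)=\mathrm E_Y\,\phi_Y(x).$$
The function $\phi_y$ vanishes at $-y$ and $-\mathcal A(y)$. Elsewhere it equals $F_y(\mathsf{CG}(x,y),\mathsf{CG}(x,\mathcal A(y)))$. So $\phi_y$ is real and bounded by 1, and the error is at most
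$$\mathrm E\,G(X)+2^{1-k}\le\Big(2^{-k}\sum_xG(x)^t\Big)^{1/t}+2^{1-k}.\tag{5}$$
With $Y_1,\dots,Y_t$ independent copies of $Y$, we have
$$\sum_xG(x)^t=\mathrm E\sum_x\prod_{i=1}^t\phi_{Y_i}(x).$$

Call $(y_1,\dots,y_t)$ *linked* if for each $i$ there is $j\ne i$ with $y_i\in\{y_j,\mathcal A(y_j)\}$. For a linked tuple, we bound the sum over $x$ by $q$.

If the tuple is not linked, choose an index $i$ for which the condition fails. Expand the product. Each term is $\chi$ of a monic polynomial with at most $2t$ distinct roots. Since $y_i\ne\mathcal A(y_i)$, the root $-y_i$ has multiplicity between $1$ and $M-1$. By Lemma 3.3, the sum over $x$ has absolute value at most $2tM^t\sqrt q$.

It remains to bound the probability of a linked tuple. For each $i$, fix an index $\pi(i)\ne i$ and one of the relations $y_i=y_{\pi(i)}$ or $y_i=\mathcal A(y_{\pi(i)})$. There are at most $(2t)^t$ ways to do this. The map $\pi$ has no fixed point, so it has at most $t/2$ cycles. Select one index on each cycle. Iterating $\pi$ from any index reaches a selected one, so the selected coordinates determine all the others. The relations therefore hold with probability at most $2^{-k't/2}$.

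Altogether,
$$\sum_xG(x)^t\le q(2t)^t2^{-k't/2}+2tM^t\sqrt q.$$
Substitute this into (5), and use the subadditivity of $t$th roots together with $(2t)^{1/t}\le2$. ∎

### 6.2 An attack in characteristic two

Let $q=Q^r$, and now let $N$ be the norm to $\mathbb F_Q$. For $x\in\mathbb F_q$ put
$$f_x(Z)=\prod_{i=0}^{r-1}\big(Z+x^{Q^i}\big)\in\mathbb F_Q[Z].$$
This polynomial is monic of degree $r$, and
$$N(x+y)=f_x(y)\qquad\text{for }y\in\mathbb F_Q.\tag{6}$$

**Theorem 6.2.** *Let $r,m\ge2$, $q=2^{rm}$ and $M=2^m-1$. For every divisor $j$ of $m$,*
$$\varepsilon\big(n-\lfloor(r+1)/4\rfloor\,j-2,\ j\big)\ge1/3.$$

*Proof.* Let $Q=2^m$. Let $Y$ be uniform on the subfield $T=\mathbb F_{2^j}$, and let $\mathcal A(y)=y+1$. Write $\tau$ and $\tau_0$ for the traces to $\mathbb F_2$ from $\mathbb F_Q$ and from $T$. For each $x$, define $b_x:T\to\mathbb F_2$ by
$$b_x(y)=\tau\big(f_x(y)+f_x(y+1)\big).$$

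We count the possible functions $b_x$. The polynomial $f_x(Z)+f_x(Z+1)$ has degree at most $r-1$, and it is invariant under $Z\mapsto Z+1$. It is therefore a polynomial in $Z^2+Z$ of degree at most $(r-1)/2$.

Put $w=y^2+y\in T$. For $e\in\mathbb F_Q$ we have $\tau(ew^i)=\tau_0(e'w^i)$, where $e'$ is the trace of $e$ to $T$. We also have $\tau_0(e'w^{2i})=\tau_0(\sqrt{e'}\,w^i)$. Hence
$$b_x(y)=e_0+\sum_{\substack{1\le i\le(r-1)/2\\ i\text{ odd}}}\tau_0(e_iw^i),$$
where $e_0\in\mathbb F_2$ and the $e_i\in T$ depend only on $x$. The sum has $\lfloor(r+1)/4\rfloor$ terms, so there are at most $2^{\lfloor(r+1)/4\rfloor j+1}$ possible functions.

At least $q/2$ elements $x$ lie outside $\mathbb F_Q$. Among them, choose a set of size at least $q\,2^{-\lfloor(r+1)/4\rfloor j-2}$ on which $b_x$ is a fixed function $b$. Let $X$ be uniform on this set.

Both $N(X+Y)$ and $N(X+Y+1)$ are nonzero. Since $M=Q-1$, the map $\ell$ restricts to a bijection $\mathbb F_Q^\times\to\mathbb Z_M$. By (3) and (6), we always have
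$$\tau(\ell^{-1}(W))+\tau(\ell^{-1}(W'))=b(Y).$$
With $U$ in place of $W$, this equation holds with probability at most $2^{m-1}/(2^m-1)\le2/3$. ∎

*Proof of Theorem 1.5.* (a) Let $d=\lfloor(r+1)/(4\eta r)\rfloor+1$. Let $m$ be a large multiple of $d$, and put $j=m/d$. Since $(r+1)/(4d)<\eta r$, we have $\lfloor(r+1)/4\rfloor j+2\le\eta n$ for large $m$. Also
$$j\ge\frac{m}{(1+1/r)/(4\eta)+1}=\frac{4\eta m}{1+4\eta+1/r}\ge\kappa m.$$
The claim follows from Theorem 6.2.

(b) Let $t$ be the largest even integer strictly below $(1/2-\eta)r$. The hypothesis on $r$ gives $t\ge2$. Since $t\ge(1/2-\eta)r-2$, the hypothesis on $\kappa$ gives $\eta r/t<\kappa/2$. Theorem 6.1 now bounds the error by
$$2t\cdot2^{m(\eta r/t-\kappa/2)}+2\cdot2^{m(1-(1/2-\eta)r/t)}+2^{1-k}=2^{-\Omega(m)}.\qquad∎$$

### 6.3 When $M$ is a power of two

If $M$ is even, then $q$ is odd and Theorem 6.2 does not apply. A pigeonhole argument on the coefficients of $f_x$ gives a weaker substitute.

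**Proposition 6.3.** *Let $p$ be prime and $q=p^r$. Let $M\ge4$ divide $p-1$, and put $h=(p-1)/M$. For every integer $1\le B\le p$,*
$$\varepsilon\big(n-r\log(8hB^{r-1}),\ \log B\big)\ge1/2.$$

*Proof.* Take $Q=p$, and view the $r$ lower coefficients of $f_x$ as integers in $[0,p)$. Split $[0,p)$ into $R=8hB^{r-1}$ intervals of equal length. There is a set of at least $q/R^r$ elements $x$ on which each coefficient stays in a fixed interval. Let $X$ be uniform on this set, and let $Y$ be uniform on $\{0,\dots,B-1\}$.

For fixed $y$, the integer $f_X(y)$ ranges over an interval of length at most
$$\frac pR\sum_{i<r}y^i\le\frac{pB^{r-1}}R=\frac p{8h}\le\frac M4.$$
By (3) and (6), $W$ takes at most $M/4+1\le M/2$ values. Lemma 3.1(i) applies, for any $\mathcal A$. ∎

Under the prime conjecture, we may take $M=2^m$ with $h=m^{O(1)}$, so that $m=(1+o(1))n/r$. Fix $r$ and $0<\eta<1/2$, and take $\log B=\lfloor\eta n/r^2\rfloor$. For large $m$, the extractor then fails at source rate $1-\eta$ on a seed of entropy $\lfloor\eta n/r^2\rfloor$. So in these fields too, linear output length requires linear seed entropy.

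## 7 Future Directions

Three questions remain. First, can (1) be improved over prime fields? Every example here uses a proper subfield. Second, does the one-bit extractor have error much smaller than $q^{-1/4}$ on dense sources? Lemma 5.1 requires $\chi\chi'$ to be nontrivial, which fails when both characters are quadratic. Third, can the output length over all fields be raised from $k/2-n/4$ to $k-n/2$? By Theorem 1.4, this would be optimal for $k\ge3n/4$. By Proposition 4.3, a proof would have to distinguish $\mathsf{CG}$ from the functions $\mathsf{CG}_\theta$.
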